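# Note on a Short Proof of the Robustness Inequality for the Multivariate Sample Mean

Claude

*Autonomous unpublished manuscript*

Gordienko, Novikov, and Ruiz de Chávez bounded the Kantorovich distance between two centered, $\sqrt n$-scaled sample means in $\mathbb R^k$, uniformly in $n$, by a combination of the Kantorovich and Zolotarev distances between single observations. We give a short self-contained proof of their theorem, including the finiteness of its constant. The proof consists of a telescoping sum and an identity that reduces the required gradient estimate to the variance of an average of bounded i.i.d. variables. We assume only that both distributions have finite second moments and that some convolution power of the reference distribution has a bounded differentiable density with a bounded integrable gradient. These conditions are weaker than the original ones, and the resulting constant is smaller.

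## 1. Introduction

In the sense of Hampel [1], a sequence of estimators is *qualitatively robust* if a small change in the distribution of the data causes only a small change in the distribution of the estimator, uniformly in the sample size. Gordienko, Novikov, and Ruiz de Chávez [2] studied this requirement on the scale $n^{-1/2}$. Their main result [2, Theorem 5] concerns the means $T_n$ and $\tilde T_n$ of samples from distributions $\mathcal L$ and $\tilde{\mathcal L}$ on $\mathbb R^k$. Under moment conditions and smoothness conditions on $\mathcal L$ (recalled in Section 3), it states that

$$\sup_{n\ge1}\sqrt n\; l(T_n,\tilde T_n+\gamma)\le c\,\mu(\mathcal L,\tilde{\mathcal L}).\tag{1}$$

Here $\gamma$ is the difference of the expectations, $l$ is the Kantorovich metric, and $\mu$ combines $l$ with the Zolotarev metric of order 2. The constant $c$ is expressed through the supremum $d$ of the $\mathbb L_1$-norms of the partial derivatives of the densities of normalized sums. The assertion $d<\infty$ is part of the theorem.

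Besides a smoothing inequality, the proof in [2] has two substantial parts. Finiteness of $d$ is obtained, following [3], from Fourier inversion, an Edgeworth expansion of order $k$, and separate tail estimates. Inequality (1) is then deduced by an induction argument that also involves the total variation metric. For that argument the reader is sent to the one-dimensional paper [4], which we know only through its description in [2]. We are not aware of a later proof of the theorem.

The first purpose of this note is to prove $d<\infty$ by a direct computation. Other methods for estimates of this kind exist. For $k=1$ one can combine Stam's inequality [5] with a result of Bobkov, Chistyakov, and Götze [6, Proposition 4.1]: a convolution of three densities of bounded variation has finite Fisher information. The proof of that result uses mixtures of uniform densities and Brunn–Minkowski-type inequalities. Alternatively, one can split off a regular component from each summand, estimate the sum of these components, and treat separately the event that too few of them occur; see Bally and Caramellino [7] and Xia [8].

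Our argument needs neither a decomposition of the distribution nor information inequalities. We integrate by parts in each block of summands, using the density of the block itself as a weight. This replaces the score $p'/p$, which need not be square integrable, by the bounded function $2p'$. Averaging an integration by parts over the summands is a familiar device (see, e.g., [7]). So is comparing an averaged weight with its expectation, as in the covariance kernel proofs of the central limit theorem [9, 10]. What we contribute is the choice of weight and the resulting identity (A.8).

The second purpose is to show that no induction is needed. Lindeberg's replacement of one summand at a time [11] already gives (1), with a better constant. The whole proof is in the Appendix, and it uses none of the results cited above.

## 2. Basic Definitions

Let $X,X_1,X_2,\dots$ and $\tilde X,\tilde X_1,\tilde X_2,\dots$ be i.i.d. sequences in $\mathbb R^k$ with distributions $\mathcal L$ and $\tilde{\mathcal L}$. All distances below depend only on distributions, so we take the two sequences independent of each other. Put $S_0:=0$ and

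$$S_n:=X_1+\dots+X_n,\qquad T_n:=\frac{S_n}{n},\qquad \tilde T_n:=\frac{\tilde X_1+\dots+\tilde X_n}{n}.\tag{2}$$

As in [2], the metrics are built on the norm $\|x\|:=\sum_{i=1}^k|x_i|$. We write $D=(D_1,\dots,D_k)$ for the gradient, and $\|\cdot\|_{\mathbb L_1}$, $\|\cdot\|_\infty$ for the integral and supremum norms of functions on $\mathbb R^k$.

The *Kantorovich metric* is

$$l(U,V):=\sup_{\phi\in\mathrm{Lip}}|E\phi(U)-E\phi(V)|,\tag{3}$$

where $\mathrm{Lip}$ consists of the bounded functions with $|\phi(x)-\phi(y)|\le\|x-y\|$. Clearly $l(aU,aV)=a\,l(U,V)$ for $a>0$. For integrable $U,V$, truncation shows that unbounded 1-Lipschitz functions may also be admitted in (3).

For square integrable $U,V$, the *Zolotarev metric of order 2* (see [12]) is

$$\zeta_2(U,V):=\sup_{\phi\in\mathcal D_2}|E\phi(U)-E\phi(V)|,\tag{4}$$

where $\mathcal D_2$ consists of the differentiable functions with $\|D\phi(x)-D\phi(y)\|\le\|x-y\|$. Finally,

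$$\mu(\mathcal L,\tilde{\mathcal L}):=\max\Big\{2\,l(X,\tilde X),\ \inf_{b\in\mathbb R^k}\zeta_2(X,\tilde X+b)\Big\}.\tag{5}$$

## 3. Robustness of Sample Means and Main Result

**Assumption 1.** (i) $E\|X\|^2<\infty$ and $E\|\tilde X\|^2<\infty$.

(ii) For some integer $s\ge1$, the sum $S_s$ has a bounded differentiable density $p$ whose gradient is bounded and integrable.

For $n\ge s$ the vector $S_n/\sqrt n$ then has a differentiable density $g_n$ (see (A.2)), and we set

$$d:=\sup_{n\ge s}\ \max_{1\le i\le k}\|D_ig_n\|_{\mathbb L_1}.\tag{6}$$

**Theorem 2.** *Let Assumption 1 hold, and let $\gamma:=EX-E\tilde X$. Then*

$$d\le\sqrt{3s}\,K<\infty,\qquad\text{where}\quad K:=\max_{1\le i\le k}\frac{\|p\|_\infty\|D_ip\|_{\mathbb L_1}+2\|D_ip\|_\infty}{\int p^2\,dx},\tag{7}$$

*and*

$$\sup_{n\ge1}\sqrt n\; l(T_n,\tilde T_n+\gamma)\le\big(\sqrt s+2kd\big)\,\mu(\mathcal L,\tilde{\mathcal L}).\tag{8}$$

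*Remark 3.* (i) Theorem 5 of [2] asserts that $d<\infty$ and that (1) holds with

$$c=\max\{(10s-1)^{1/2},\ 5.4\,dk\}.\tag{9}$$

Since $9s\le10s-1$, we have

$$\sqrt s+2kd\le\frac c3+\frac{2c}{5.4}=\frac{19}{27}\,c.\tag{10}$$

Thus (8) implies (1) with the original constant.

(ii) The hypotheses in [2] are Assumption 1 together with the following: $X$ has a density and a positive definite covariance matrix, $E|X|^{k+2}<\infty$, and $\int_{|x|>\alpha n}|Dp|\,dx=O(n^{-1/2})$ for some $\alpha>0$, where $|\cdot|$ is the Euclidean norm. None of these additional conditions is used here. Hence Theorem 2 contains the whole of [2, Theorem 5].

Taking the test function $x\mapsto\|x-\theta\|$ in (3), we also recover [2, Corollary 7].

**Corollary 4.** *If Assumption 1 holds and $EX=E\tilde X=\theta$, then*

$$\big|E\|T_n-\theta\|-E\|\tilde T_n-\theta\|\big|\le\frac{\sqrt s+2kd}{\sqrt n}\,\mu(\mathcal L,\tilde{\mathcal L}),\qquad n\ge1.\tag{11}$$

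## Appendix

### A. The Proofs

Write $\mu:=\mu(\mathcal L,\tilde{\mathcal L})$, $Y:=\tilde X+\gamma$, and $Y_j:=\tilde X_j+\gamma$. As in [2], we begin by checking that

$$l(X,Y)\le\mu,\qquad\zeta_2(X,Y)\le\mu.\tag{A.1}$$

The test function $x\mapsto\sum_i\operatorname{sign}(\gamma_i)\,x_i$ gives $\|\gamma\|\le l(X,\tilde X)$. Hence $l(X,Y)\le l(X,\tilde X)+\|\gamma\|\le2\,l(X,\tilde X)$. Next, $\mathcal D_2$ contains all linear functions, so $\zeta_2(X,\tilde X+b)=\infty$ for $b\ne\gamma$. The infimum in (5) therefore equals $\zeta_2(X,Y)$, and (A.1) follows.

We shall use the usual rule for differentiating a convolution. If $u$ is bounded and differentiable with bounded gradient, and $\nu$ is a finite measure, then by dominated convergence $u*\nu$ is differentiable and $D_i(u*\nu)=(D_iu)*\nu$. In particular, for $n\ge s$ the density $f_n$ of $S_n$ satisfies

$$f_n(x)=Ep(x-S_{n-s}),\qquad D_if_n(x)=E\,D_ip(x-S_{n-s}).\tag{A.2}$$

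So $D_if_n$ is bounded and $\|D_if_n\|_{\mathbb L_1}\le\|D_ip\|_{\mathbb L_1}$. Since $g_n(x)=n^{k/2}f_n(\sqrt n\,x)$, we also have

$$\|D_ig_n\|_{\mathbb L_1}=\sqrt n\,\|D_if_n\|_{\mathbb L_1}.\tag{A.3}$$

Two lemmas are needed. The first is the standard smoothing estimate that also underlies [2, Lemma A.1].

**Lemma A.1.** *Let Assumption 1(ii) hold, and let $\psi\in\mathrm{Lip}$ and $n\ge s$. Then $h(t):=E\psi(S_n+t)$ is differentiable, and*

$$\|Dh(t)-Dh(u)\|\le\|t-u\|\sum_{i=1}^k\|D_if_n\|_{\mathbb L_1},\qquad t,u\in\mathbb R^k.\tag{A.4}$$

*Proof.* Put $H_i(t):=-\int\psi(x+t)\,D_if_n(x)\,dx$. Since $\psi\in\mathrm{Lip}$,

$$|H_i(t)-H_i(u)|\le\|t-u\|\,\|D_if_n\|_{\mathbb L_1}.\tag{A.5}$$

Let $e_i$ be the $i$th coordinate vector. From $h(t)=\int\psi(x)f_n(x-t)\,dx$ and Fubini's theorem ($\psi$ is bounded and $D_if_n$ is integrable) we get $h(t+re_i)-h(t)=\int_0^rH_i(t+ve_i)\,dv$. Thus $h$ has the continuous partial derivatives $D_ih=H_i$. Summing (A.5) over $i$ gives (A.4). $\square$

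**Lemma A.2.** *Under Assumption 1(ii), inequality (7) holds.*

*Proof.* Fix $i$, denote $D_i$ by a prime, and put $a:=\int p^2dx$, so that $0<a\le\|p\|_\infty$. By (A.3) we must show that $\sqrt n\,\|f_n'\|_{\mathbb L_1}\le\sqrt{3s}\,K$ for $n\ge s$. For $n<2s$ this follows from $\|f_n'\|_{\mathbb L_1}\le\|p'\|_{\mathbb L_1}\le K$.

Let $n\ge2s$ and $m:=\lfloor n/s\rfloor-1\ge1$. The sum $U:=S_{n-s}$ contains the $m$ independent blocks $Z_j:=S_{js}-S_{(j-1)s}$, $1\le j\le m$, each with density $p$. Consider the averages

$$A:=\frac1m\sum_{j=1}^mp(Z_j),\qquad B:=\frac1m\sum_{j=1}^mp'(Z_j).$$

We have $EA=a$. Also $EB=\frac12\int(p^2)'dx=0$, because $p^2$ and $(p^2)'$ are both integrable. Bounding mean absolute deviations by standard deviations, we obtain

$$E|A-a|\le\frac{\|p\|_\infty}{\sqrt m},\qquad E|B|\le\frac{\|p'\|_\infty}{\sqrt m}.\tag{A.6}$$

The convolution $p^2*p$ can be differentiated through either factor, so $p^2*p'=(2pp')*p$. In other words,

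$$E\big[p(Z_j)\,p'(y-Z_j)\big]=2E\big[p'(Z_j)\,p(y-Z_j)\big],\qquad y\in\mathbb R^k.\tag{A.7}$$

Condition on $U-Z_j$, which is independent of $Z_j$, and apply (A.7) with $y=x-(U-Z_j)$. Averaging over $j$ yields $E[A\,p'(x-U)]=2E[B\,p(x-U)]$. Since $f_n'(x)=Ep'(x-U)$ by (A.2), it follows that

$$a\,f_n'(x)=E\big[(a-A)\,p'(x-U)\big]+2E\big[B\,p(x-U)\big].\tag{A.8}$$

Take absolute values, integrate in $x$, and use (A.6):

$$a\,\|f_n'\|_{\mathbb L_1}\le\|p'\|_{\mathbb L_1}\,E|A-a|+2E|B|\le\frac{aK}{\sqrt m}.\tag{A.9}$$

It remains to note that $n<(m+2)s\le3ms$. $\square$

*Proof of Theorem 2.* By Lemma A.2, only (8) is left to prove. Fix $n\ge1$ and $\phi\in\mathrm{Lip}$. For $0\le m\le n-1$ define (an empty sum being zero)

$$\psi_m(x):=E\phi(x+Y_{m+2}+\dots+Y_n),\qquad h_m(t):=E\psi_m(S_m+t).$$

Both functions are averages of translates of $\phi$, so both belong to $\mathrm{Lip}$. By independence,

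$$Eh_m(X)=E\phi(S_{m+1}+Y_{m+2}+\dots+Y_n),\qquad Eh_m(Y)=E\phi(S_m+Y_{m+1}+\dots+Y_n).$$

Consequently,

$$E\phi(S_n)-E\phi(Y_1+\dots+Y_n)=\sum_{m=0}^{n-1}\big[Eh_m(X)-Eh_m(Y)\big].\tag{A.10}$$

There are $\min\{n,s\}\le\sqrt{sn}$ terms with $m<s$. By (A.1), each is at most $l(X,Y)\le\mu$ in absolute value.

For $m\ge s$, Lemma A.1, (A.3), and (6) show that $Dh_m$ is Lipschitz with constant $kd/\sqrt m$. By (4) and (A.1), the $m$th term is then at most $kd\,\mu/\sqrt m$ in absolute value.

Since $\sum_{m=1}^{n}m^{-1/2}\le2\sqrt n$, taking the supremum over $\phi$ in (A.10) gives

$$l(S_n,\,Y_1+\dots+Y_n)\le\sqrt n\,\big(\sqrt s+2kd\big)\,\mu.\tag{A.11}$$

The left-hand side equals $n\,l(T_n,\tilde T_n+\gamma)$, which proves (8). $\square$
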